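\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kad}{\kappa_{\mathrm{ad}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}

\title{Adaptive Relaxation Changes the Condition Number of the\\ Extended Block Bregman-Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
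\maketitle

\begin{abstract}
Averaging block Kaczmarz methods are often run with a relaxation parameter computed from the block residual. The known rates for this rule are no better than those for steps that ignore the residual. We prove that the rule is asymptotically faster by an unbounded factor, for a fixed matrix with finitely many blocks. The condition number $\|A\|_F^2/\sigma_{\min}^2$ is replaced by $\|A\|_F\|A-A_1\|_F/\sigma_{\min}^2$, where $A_1$ is the best rank-one approximation of $A$, with an arbitrarily small loss in the exponent. For large random blocks this holds whenever the range of $A$ contains no two nonzero vectors with disjoint supports, and that condition cannot be dropped. For a fixed partition it holds for every block size $\tau\ge2$ and every spectrum, if the range lies in a random subspace of small enough relative dimension. The result extends to inconsistent and sparse least-squares problems, and a lower bound shows that the new condition number is the right one. For partitions whose blocks share the leading singular vector the gain is exponential: the cost per digit grows at most like $\log^2\sigma_{\max}$, against $\sigma_{\max}^2$ for constant relaxation. The proofs identify the adaptive step with a half-turn of the hyperbolic plane.
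\end{abstract}

\section{Introduction}
Given $A\in\R^{m\times n}$, $b\in\R^m$ and $\lambda\ge0$, this paper is concerned with the combined optimization problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2
\quad\text{s.t.}\quad Ax=\hat y,\qquad
\hat y=\arg\min_{y\in\Ran(A)}\tfrac12\|b-y\|_2^2 .
\end{equation}
Its solution $\hat x$ is the minimum-norm least-squares solution if $\lambda=0$, while $\lambda>0$ promotes sparsity.

Dong, Xiao, Yin and Yin \cite{DXYY} solve such problems by the adaptive randomized averaging block extended Bregman-Kaczmarz (aRABEBK) method. It beats constant relaxation in all their experiments, but their analysis gives the same contraction factor for both. They therefore attribute the benefit of adaptivity to the transient phase. We show that adaptivity can change the order of the asymptotic rate itself.

\subsection{Background and related work}
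Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$. The randomized Kaczmarz method \cite{SV} gains one digit in $O(\kappa_F)$ iterations, where
\[
\kappa_F=\|A\|_F^2/\sigma_r^2 .
\]
Zouzias and Freris \cite{ZF} added a column iteration to treat inconsistent systems, and Sch\"opfer et al.\ \cite{SLTW} carried this over to \eqref{eq:main}. Averaging block versions were analyzed in \cite{Nec,DSS}.

The residual-based step is an extrapolation rule of the kind studied by Pierra \cite{Pie}. It is also the minibatch stochastic Polyak step \cite{Loi} for linear systems. Necoara \cite{Nec} proved the same rate for this rule as for a constant step. The sharpest bound that we know, due to Zeng, Han, Su and Xie \cite{ZHSX}, is governed by the smallest nonzero eigenvalue of $\E[A_I^\top A_I/\|A_I\|_2^2]$, where $I$ is the sampled block. These analyses, like that of \cite{DXYY}, bound each adaptive step from below by $1/\|A_I\|_2^2$ or less. They cannot distinguish it from a step that ignores the residual. The later framework \cite{LDY} also treats relaxed Bregman-Kaczmarz steps by one-step contraction.

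Without sampling, steepest descent settles into a slow zigzag \cite{Aka}, and Raydan and Svaiter \cite{RS} observed that random relaxation disrupts it. In our setting the only randomness is the choice of blocks. Large singular values can also be removed by changing the algorithm, for instance by projecting onto whole blocks \cite{NW,DNRY}. We do not claim to outperform those methods. Our question is what the scalar relaxation rule achieves by itself.

Our proofs use random M\"obius maps. The idea of reading a tail exponent from a transfer operator comes from the theory of random matrix products \cite{Fur,Kes73}. That theory was applied to constant-step stochastic gradient descent in \cite{GSZ}.

\subsection{Main contributions}
Let $A_1$ be a best rank-one approximation of $A$, and put
\begin{equation}\label{eq:kappa}
\eta=\frac{\|A-A_1\|_F}{\|A\|_F},\qquad
\kad=\eta\,\kappa_F=\frac{\|A\|_F\,\|A-A_1\|_F}{\sigma_r^2}.
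\end{equation}
The number $\eta$ is small for coherent matrices, such as data with a large common mean.
\begin{enumerate}
\item Under conditions on the ranges of $A$ and $A^\top$ alone, the unmodified aRABEBK method solves the minimum-norm problem in $O(\kad^{1+\varepsilon})$ iterations per digit (Theorem~\ref{thm:main}). The theorem covers deterministic ranges with random blocks, and random ranges with the partition used in \cite{DXYY}. With exact Bregman steps, the sparse problem has the same dependence on $\sigma_1$.
\item The result is sharp. Every constant relaxation needs order $\kappa_F$ iterations when $\eta\le1/2$. On very tall random matrices with any spectrum, the adaptive rule needs order $\kad/\log\kad$ iterations. If the range condition fails, the gain can vanish (Propositions~\ref{prop:const}--\ref{prop:disjoint}).
\item If the blocks share the leading singular vector, then $O(\log^2\sigma_1)$ iterations per digit suffice under a nondegeneracy condition (Theorem~\ref{thm:log}).
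\end{enumerate}
The main difficulty is that a matrix has only finitely many blocks. The gain comes from rare events of probability about $\eta$. For small $\eta$, no single draw of a block is fine enough to produce them, so they must be generated by the dynamics.

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:method} describes the method and states the main theorem, which is proved in Section~\ref{sec:conv}. Lower bounds and the exponential speed-up are in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and assume $r\ge2$ and $\hat y\neq0$. Throughout,
\[
A=\sigma_1uv^\top+B,\qquad \|u\|=\|v\|=1,\quad B^\top u=0,\quad Bv=0 .
\]
Since $\sigma_r\le\|B\|_F$, we have $\eta^{-2}\le\kappa_F$. If $\eta\le1/2$, then $\|B\|_F\le2\eta\sigma_1$. For a list $I$ of row indices, $A_I$ and $y_I$ consist of the listed rows, and $A_{:,J}$ is the analogue for columns.

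The soft shrinkage map is $S_\lambda=\nabla f^*$. For $x^*\in\partial f(x)$, the Bregman distance is
\[
D_f^{x^*}(x,y)=f(y)-f(x)-\langle x^*,y-x\rangle\ge\tfrac12\|x-y\|^2 .
\]

\begin{lemma}[\cite{SL}]\label{lem:eb}
There is $\Gamma\ge1/2$, depending only on $\Ran(A^\top)$, $\hat x$ and $\lambda$, such that
\[
D_f^{x^*}(x,\hat x)\le\Gamma\,\|A^\dagger A(x-\hat x)\|^2
\qquad\text{whenever } x^*\in\partial f(x)\cap\Ran(A^\top).
\]
For $\lambda=0$ one can take $\Gamma=1/2$.
\end{lemma}
This is the error bound of \cite{SL}, applied to a matrix whose rows are an orthonormal basis of $\Ran(A^\top)$.

The group $\GG=\mathrm{PSL}_2(\R)$ acts by M\"obius maps on the upper half-plane $\HH$ and on the circle $\Rh=\R\cup\{\infty\}$. The \emph{half-turn} with center $\zeta=h+\mathrm{i}s\in\HH$ is the involution
\[
R_\zeta(a)=h-\frac{s^2}{a-h}.
\]
For $a,a'\in\Rh$ we have $R_\zeta(a)=a'$ exactly when $\zeta$ lies on the geodesic with endpoints $a,a'$. To a positive definite $2\times2$ matrix $G$ we attach the center $\zeta(G)=(-G_{12}+\mathrm{i}\sqrt{\det G})/G_{11}$. Then
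\begin{equation}\label{eq:gram}
|\zeta(G)|^2=\frac{G_{22}}{G_{11}},\qquad
(a,1)\,G\,(a',1)^\top=G_{11}\big((a-h)(a'-h)+s^2\big),
\end{equation}
and $R_{\zeta(G)}$ is the M\"obius map of $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)G$.

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_0>0$ with the following property. If $\zeta_1,\zeta_2,\zeta_3$ do not lie on one geodesic, then the operator $P=\frac13\sum_iR_{\zeta_i}$ on $\ell^2(\Rh)$, with counting measure, has norm at most $1-c_0$.
\end{lemma}
\begin{proof}
The elements $R_{\zeta_1}R_{\zeta_2}$ and $R_{\zeta_1}R_{\zeta_3}$ are hyperbolic with crossing axes. Hence the three half-turns generate a group that is not virtually solvable. Breuillard's strong Tits alternative \cite[Theorem~1.1]{Bre} gives an absolute $N_0$ such that two words of length at most $N_0$ in the generators freely generate a free group.

Point stabilizers in $\GG$ are solvable, hence amenable. By Kesten's theorem \cite{Kes59}, the average of these two words and their inverses therefore has norm at most $\sqrt3/2$ on $\ell^2(\Rh)$. So every unit vector $\varphi$ is moved by at least $1/2$ by one of the words, and by at least $1/(2N_0)$ by one of the half-turns. This gives $\langle P\varphi,\varphi\rangle\le1-1/(24N_0^2)$. The lemma follows because $P$ is self-adjoint and preserves positivity.
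\end{proof}

\section{The Method and the Main Result}\label{sec:method}

\subsection{Review of the adaptive method}
Row blocks $I_k$ of size $\tau$ are drawn independently by one of two rules.
\begin{itemize}
\item[(U)] The block consists of $\tau$ independent uniform indices, with repetitions kept.
\item[(P)] The rows are partitioned into consecutive blocks of size $\tau$, where $\tau$ divides $m$. Block $I$ has probability $\|A_I\|_F^2/\|A\|_F^2$.
\end{itemize}
Column blocks $J_k$ are drawn likewise, independently of the row blocks. Starting from $z_0=b$ and $x_0^*=x_0=0$, the method computes
\begin{equation}\label{eq:method}
\begin{aligned}
z_{k+1}&=z_k-\frac{\|A_{:,J_k}^\top z_k\|^2}{\|A_{:,J_k}A_{:,J_k}^\top z_k\|^2}\,A_{:,J_k}A_{:,J_k}^\top z_k,
&\quad q_k&=(Ax_k-b+z_{k+1})_{I_k},\\
x_{k+1}^*&=x_k^*-t_kA_{I_k}^\top q_k,
& x_{k+1}&=S_\lambda(x_{k+1}^*).
\end{aligned}
\end{equation}
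An update with zero block residual is skipped. The step $t_k$ is the least nonnegative number with
\begin{equation}\label{eq:orth}
\big\langle q_k,\,(Ax_{k+1}-b+z_{k+1})_{I_k}\big\rangle=0 .
\end{equation}
With $d=A_{I_k}^\top q_k$, this reads $\langle d,x_k-x_{k+1}\rangle=\|q_k\|^2$. Such a step exists. Indeed $q_k\in\Ran(A_{I_k})$, so $q_k\ne0$ implies $d\neq0$, and then the left side grows continuously from $0$ to $\infty$ with $t_k$.

For $\lambda=0$ we get $t_k=\|q_k\|^2/\|d\|^2$. Under rule (P) this is exactly aRABEBK with the parameters $\delta_z=\delta_x=1$ used in \cite{DXYY}. For $\lambda>0$, \eqref{eq:orth} is the exact Bregman step of \cite{LSW}, which is at least as long as the step of \cite{DXYY}.

Put $\hat z=b-\hat y$. The \emph{row iteration} is \eqref{eq:method} with $z_k\equiv\hat z$. For consistent systems $\hat z=0$, so it needs no column access.

\subsection{The main theorem}
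For a subspace $\mathcal L\subset\R^m$, let $H(\mathcal L)$ be the least $H\in[1,\infty]$ such that all orthonormal pairs $w,w'\in\mathcal L$ satisfy
\[
m^3\sum_iw_i^8\le H,\qquad m\sum_i (w_iw_i')^2\ge 1/H .
\]
By compactness, $H(\mathcal L)<\infty$ if and only if $\mathcal L$ has no two nonzero vectors with disjoint supports. This is the complement property from phase retrieval \cite{BCE}; similar moment conditions appear in \cite{CPT}. It holds for generic $\mathcal L$ when $m\ge2\dim\mathcal L-1$.

Fix $\varepsilon\in(0,1)$. We use either of two hypotheses, whose constants $\tau_0$ and $C_0$ are supplied by Proposition~\ref{prop:verify}.
\begin{itemize}
\item[(HU)] Rule (U) is used, $H(\Ran(A))\le H<\infty$, and $\tau\ge\tau_0(H,\varepsilon)$.
\item[(HP)] Rule (P) is used with any $\tau\ge2$, and $\Ran(A)\subset\Ran([\mathbf 1,\Xi])$. Here $\Xi\in\R^{m\times p}$, $p\ge2$, has i.i.d.\ subgaussian entries with mean zero, variance one and bounded density. Moreover $m\ge C_0p$, and $\Xi$ lies outside an exceptional event of probability at most $C_0e^{-m/C_0}$.
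\end{itemize}
In (HP), $C_0$ depends only on $\tau$, $\varepsilon$ and the law of the entries. The exceptional event does not depend on $A$ or $b$.

Let $\omega=1$ if $\lambda=0$ and $\omega=1/\min_j|v_j|\in[1,\infty]$ if $\lambda>0$. Put $\bar\eta=\min\{1,\omega\eta\}$.

\begin{theorem}\label{thm:main}
Suppose that each of $A$ and $A^\top$ satisfies \textup{(HU)} or \textup{(HP)}. There is $c>0$, depending only on $\varepsilon$, the block sizes, and $H$ or the law of the entries, such that the following holds. Put
\[
\gamma_z=\frac{c}{\eta^{1-\varepsilon}\kappa_F},\qquad
\gamma_x=\frac{c}{\bar\eta^{1-\varepsilon}\kappa_F},\qquad
Q=m\kappa_F\frac{\|\hat y\|^2}{\sigma_r^2}+\lambda\sqrt n\,\frac{\|\hat y\|}{\sigma_r}.
\]
Then for every $b$ and every $k\geq0$, with an absolute constant $C$,
\begin{align}
\E\|z_k-\hat z\|^2&\le e^{1-\gamma_zk}\,\|\hat y\|^2,\label{eq:zrate}\\
\E\|x_k-\hat x\|^2&\le C\big(f(\hat x)+kQ\big)\,e^{-\gamma_xk/(4\Gamma)} .\label{eq:xrate}
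\end{align}
For the row iteration, \eqref{eq:xrate} holds with $Q=0$ and with no hypothesis on $A^\top$.
\end{theorem}

\begin{remark}
For $\lambda=0$ we have $\gamma_x=\gamma_z=c\eta^\varepsilon/\kad\ge c\kad^{-1-\varepsilon}$. For $\lambda>0$, let $\sigma_1\to\infty$ with $u,v,B,\hat x$ fixed and all $v_j\neq0$. The cost per digit is then $O(\sigma_1^{1+\varepsilon})$, whereas the bound of \cite{DXYY} is of order $\sigma_1^2$.
\end{remark}

\begin{remark}
Hypothesis (HP) covers the test matrices $UDV^\top$ of \cite{DSS,DXYY}, with Haar distributed $U$ and $V$, for all $D$ at once, provided $m,n\ge C_0r$. It also covers the row iteration for matrices with i.i.d.\ entries uniform on $[1-\vartheta,1]$, where $0<\vartheta\le1$ and $m\ge C_0n$. For these, $\kappa_F\asymp n/\vartheta^2$ and $\kad\asymp n/\vartheta$ with high probability.
\end{remark}

\subsection{The adaptive step as a half-turn}
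Write the residual as $A(x-\hat x)=\rho(au+w)$ with a unit vector $w\perp u$. When $u_I$ and $w_I$ are linearly independent, let $\zeta_I(w)$ be the center of their Gram matrix. For small $\eta$, a typical step changes $a$ and leaves $\rho w$ almost fixed. By \eqref{eq:gram} and \eqref{eq:orth}, the new value of $a$ is then close to $R_{\zeta_I(w)}(a)$.

If $a$ comes within $\ell\ge\eta$ of the pole $\operatorname{Re}\zeta_I(w)$, the step makes about $\ell^{-2}$ times the usual progress. We will show that this happens with frequency at least about $\ell^{1+\varepsilon}$, down to $\ell\approx\eta$, and that the neglected terms do not interfere.

\section{Convergence Analysis}\label{sec:conv}
Throughout this section $\theta=1+\varepsilon/2$ and $\Omega=[-10,10]$. Measures on $\HH$ have mass at most one and carry the vague topology, defined by continuous test functions with compact support.

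\subsection{Hitting small intervals}
A \emph{word} is a finite sequence $W=(\zeta_1,\dots,\zeta_N)$ in $\HH$, and $g_W=R_{\zeta_N}\cdots R_{\zeta_1}$. A measure $\nu$ weights the words of length $N$ by $\nu^{\otimes N}$. The \emph{orbit} of $a$ is $a_0=a$, $a_j=R_{\zeta_j}(a_{j-1})$. The word is \emph{finite at $a$} if this orbit avoids $\infty$.

A pair $(a,\zeta)$ is \emph{$K$-safe} if $|a|$, $|\zeta|$, $1/s$ and $1/|a-h|$ are all less than $K$. The word $W$ \emph{steers} $a$ into a set $O$, with bound $K$ and tolerance $\delta$, if there are sets $O_0\ni a,\ O_1,\dots,\ O_N\subset O$ such that for every $j$ and every $y\in O_{j-1}$,
\[
(y,\zeta_j)\text{ is $K$-safe},\qquad [R_{\zeta_j}(y)-\delta,\,R_{\zeta_j}(y)+\delta]\subset O_j .
\]
Thus the target is reached even if an error of size $\delta$ is made at every step.

\begin{definition}
A finitely supported $\nu$ is \emph{$K$-hitting} if $\nu\{|\zeta|<2,\ s>1/K\}\ge1/K$ and the following holds for all $a,a'\in\Omega$ and $0<\ell\le1/2$. The words of length at most $K\log(1/\ell)$ that steer $a$ into $[a'-\ell,a'+\ell]$, with bound $K$ and tolerance $\ell/K$, have total weight at least $\ell^\theta/K$.
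\end{definition}
This property persists when $K$ or $\nu$ increases. We derive it from conditions that are easier to check.

\begin{definition}
A measure $\mu$ is \emph{spreading} if $\mu\{|\zeta|<2\}>0$ and:
\begin{itemize}
\item[(S1)] for each $a\in\Omega$ and each nonempty open interval $O$, the words that are finite at $a$ and have $g_W(a)\in O$ have positive weight;
\item[(S2)] there is $N$ such that, for all $a\in\Omega$,
\[
\int g_W'(a)^\theta\,\mathbf 1\{W\text{ finite at }a,\ |g_W(a)|<10\}\,d\mu^{\otimes N}(W)>8 .
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:hit}
If $\mu$ is spreading, there is $K$ such that all finitely supported $\nu$ in a neighborhood of $\mu$ are $K$-hitting.
\end{lemma}
\begin{proof}
Call $W$ \emph{$K$-bounded at $a$} if all $|a_j|$, $|\zeta_j|$ and $1/s_j$ along the orbit are less than $K$. This is an open condition, and the reversed word is then $K$-bounded at $g_W(a)$.

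For such words of bounded length, perturb the initial point by $\Delta$ and each step by at most $\delta$. By Taylor's theorem, for small $\Delta$ and $\delta$ the endpoint moves by at most $g_W'(a)|\Delta|+O(\Delta^2+\delta)$, uniformly. Hence for given $K$ and $N$ there is $K'\geq1$ with this property:
\begin{itemize}
\item[($*$)] If $W$ has length at most $N$ and is $K$-bounded at $a$, then $g_W'(a)\le K'$. For $\ell\le1/K'$, it steers every point within $\ell/(2g_W'(a))$ of $a$ to within $\ell$ of $g_W(a)$, with bound $K'$ and tolerance $\ell/K'$.
\end{itemize}

Restrict the integral in (S2) to words that are $K$-bounded at $a$. The result is jointly lower semicontinuous in $a$ and in the measure, and it increases to the full integral as $K\to\infty$. By compactness of $\Omega$, there is $K_1$ for which it exceeds $8$ for all $a\in\Omega$ and all $\nu$ near $\mu$. Let $\ell_0=1/K_1'$, with $K_1'$ from ($*$).

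The same argument applied to (S1) gives $K_2$ such that, for all $a,a'\in\Omega$ and all $\nu$ near $\mu$, the words of length at most $K_2$ that are $K_2$-bounded at $a$ and satisfy $|g_W(a)-a'|<\ell_0/2$ have weight at least $1/K_2$. By ($*$), they steer $a$ to within $\ell_0$ of $a'$ with some fixed tolerance $\delta_0\le\ell_0$. Below, all steering has the bound $\max\{K_1',K_2'\}$.

Fix $\nu$, $a\in\Omega$ and an integer $k_*$, and use the tolerance $\delta=\delta_02^{-k_*/\theta}$. Let $F_k(a',\ell)$ be the weight of the words of length at most $K_2+kN$ that steer $a$ to within $\ell$ of $a'$. We claim that
\begin{equation}\label{eq:F}
F_k(a',\ell)\ge(\ell^\theta-2^{-k})/K_2\qquad(0\le k\le k_*,\ a'\in\Omega,\ 0<\ell\le1).
\end{equation}
This is clear if $\ell\ge\ell_0$ or $\ell^\theta\le2^{-k}$, and in particular for $k=0$. In the remaining case $\delta\le\ell/K_1'$, and we use induction on $k$.

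Let $W$ run over the words in the restricted integral (S2) at $a'$. The reversed word has the same weight and maps $g_W(a')\in\Omega$ to $a'$ with derivative $1/g_W'(a')$. By ($*$), it steers all points within $\ell g_W'(a')/2\le1$ of $g_W(a')$ to within $\ell$ of $a'$. Appending it to a word that reaches this interval gives
\[
F_k(a',\ell)\ge\sum_W\nu^{\otimes N}(W)\,F_{k-1}\big(g_W(a'),\,\ell g_W'(a')/2\big).
\]
The sum is nonnegative, so we may halve it before inserting the induction hypothesis. We obtain
\[
F_k(a',\ell)\ge\frac{8\cdot2^{-\theta}\ell^\theta-2^{1-k}}{2K_2}\ge\frac{\ell^\theta-2^{-k}}{K_2},
\]
which proves \eqref{eq:F}.

Given $\ell\le1/2$, take the least $k_*$ with $2^{-k_*}\le\ell^\theta/2$. Then $\delta\ge\delta_0\ell/4$, the words have length $O(\log(1/\ell))$, and their weight is at least $\ell^\theta/(2K_2)$. Finally, $\nu\{|\zeta|<2,\ s>1/K\}\ge1/K$ holds near $\mu$ for large $K$, again by lower semicontinuity.
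\end{proof}

\begin{lemma}\label{lem:spread}
Let $\mu_j$ be measures on $\HH$ and let $N_j\ge1$. Assume:
\begin{itemize}
\item[(i)] the law of $g_W$ under $\mu_j^{\otimes N_j}$ converges weakly to an absolutely continuous probability measure $\Pi$ on $\GG$;
\item[(ii)] for i.i.d.\ centers with law $\mu_j/\mu_j(\HH)$, the probability that the orbit of $a$ visits $\infty$ at some positive time tends to zero, uniformly in $a$.
\end{itemize}
Then $\mu_j$ satisfies \textup{(S1)} and \textup{(S2)} for all large $j$.
\end{lemma}
\begin{proof}
Reversing a word inverts $g_W$, so $\Pi$ is symmetric. Convolving a bounded truncation of its density with itself shows that $\Pi^{*2}$ dominates a multiple of Haar measure near the identity. Since $\GG$ is connected, some power of $\Pi$ does so on any given compact set.

\emph{Step 1: the powers of $\Pi$ are not tight.} Otherwise a limit point of their Ces\`aro means is a probability measure $\varkappa$ with $\Pi*\varkappa=\varkappa$. For $0\le\varphi\in C_c(\GG)$, the function $F(g)=\int\varphi(gg_1)\,d\varkappa(g_1)$ is continuous, vanishes at infinity, and satisfies $F(g)=\int F(gg_1)\,d\Pi^{*2}(g_1)$. Its set of maximizers is therefore open and closed. So $F=0$ for every $\varphi$, which is absurd.

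\emph{Step 2: proof of \textup{(S2)}.} Let $\varpi$ be the rotation-invariant probability measure on $\Rh$. Let $Dg(a)=g'(a)(1+a^2)/(1+g(a)^2)$ be the derivative in the angle coordinate, and put
\[
L\varphi(a)=\int Dg(a)^\theta\,\varphi(g(a))\,d\Pi(g).
\]
Choose $k$ such that $\Pi^{*k}$ dominates a multiple of Haar measure on a relatively compact open set that is invariant under left multiplication by rotations. Under Haar measure on that set, $g(a)$ is distributed like $\varpi$, and $Dg$ is bounded below. Hence $L^k\varphi\ge c\int\varphi\,d\varpi$ for all $\varphi\ge0$, and
\[
L^{2k+N}\mathbf 1_{(-10,10)}\ge c^2\varpi(\Omega)\int\Phi\,d\Pi^{*N},\qquad
\Phi(g)=\int (Dg)^\theta\,d\varpi .
\]
Up to rotations on both sides, $g(a)=Ma$ with $M\ge1$. Then $Dg\ge M/2$ for $|a|\le1/M$, so $\Phi(g)\ge cM^{\theta-1}$. Thus $\Phi\to\infty$ at infinity, and by Step~1 the right side above is unbounded in $N$.

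Since $g'\ge Dg/101$ on $\Omega$, there is $N'$ such that
\[
\int g'(a)^\theta\,\mathbf 1\{|g(a)|<10\}\,d\Pi^{*N'}(g)>9\qquad(a\in\Omega).
\]
By lower semicontinuity and compactness, this remains true when the integrand is capped at a large constant. By (i), the capped inequality then holds under $\mu_j^{\otimes N'N_j}$ for large $j$. By (ii), deleting the words that are not finite at $a$ costs $o(1)$. This proves (S2).

\emph{Step 3: proof of \textup{(S1)}.} Choose finitely many $g_i\in\GG$ such that the sets $\{Dg_i>2\}$ cover the circle. Choose $\delta$ such that every closed arc of length at most $\delta$ lies in one of these sets. By (i), for large $j$ the group generated by the half-turns from $\operatorname{supp}\mu_j$ contains close approximations of each $g_i$ and of a $\delta/4$-net of rotations.

The complementary arcs of a nonempty closed invariant set thus have length at most $\delta$. A longest such arc would be mapped to a longer one, so there is none. Hence every orbit of the group is dense. By compactness, the random orbit enters $O$ within a bounded time with probability bounded below, from any starting point. So it enters $O$ almost surely. By (ii) it avoids $\infty$ with positive probability, which proves (S1).
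\end{proof}

\subsection{The two sampling rules}
Call a block \emph{$K$-regular} if
\[
\|u_I\|^2\ge\frac1{Km}\qquad\text{and}\qquad\|B_I\|_F\le K\|B\|_F\|u_I\| .
\]
Let $\nu_w$ be the law of $\zeta_I(w)$, restricted to the $K$-regular blocks on which it is defined.

\begin{proposition}\label{prop:verify}
For suitable $\tau_0$, $C_0$ and exceptional event, each of \textup{(HU)} and \textup{(HP)} implies the following. There is $K$, with the same dependence as $c$ in Theorem~\ref{thm:main}, such that if $\eta\le1/K$, then $\nu_w$ is $K$-hitting for every unit vector $w\in\Ran(B)$.
\end{proposition}

In both parts of the proof, a law of a vector $y\in\R^2$ determines the random matrix $G=\tau^{-1}\sum_{l=1}^\tau y_ly_l^\top$, built from independent copies of $y$. We read $\varphi(\zeta(G))$ as $0$ when $G$ is singular.

\begin{proof}[Proof under \textup{(HU)}]
Let $\mathcal Y$ be the set of laws with $\E yy^\top=\Id$ such that $\E\langle o,y\rangle^8\le H$ and $\E\langle o,y\rangle^2\langle o',y\rangle^2\ge1/H$ for all orthonormal bases $o,o'$ of $\R^2$. It is weakly compact, and moments up to order four are continuous on it. It contains the law of $\sqrt m\,(u_i,w_i)$ with $i$ uniform, for which $\zeta(G)=\zeta_I(w)$. Every traceless symmetric matrix is a multiple of some $oo'^\top+o'o^\top$. So the traceless part of $yy^\top$ has nonsingular covariance.

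We first show that the law $\mu$ of $\zeta(G)$ is spreading for all laws in $\mathcal Y$ once $\tau\ge\tau_0$. It suffices to treat a sequence along which $\tau\to\infty$ and the laws converge. Write $G=\Id+X/\sqrt\tau$. Then $\E X=0$ and $\E\|X\|_F^4=O(1)$. Hence $\PP(\det G=0)=O(\tau^{-2})$, and $\zeta(G)\to\mathrm{i}$ in probability. We check the assumptions of Lemma~\ref{lem:spread} with $N_j=2\tau$.

A product of two half-turns is represented by
\[
\adj(G_2)G_1=\Id+\Theta,\qquad
\Theta=\tau^{-1/2}(X_1+\adj X_2)+\tau^{-1}\adj(X_2)X_1 .
\]
Here $\E\Theta=0$, $\tau\operatorname{Cov}\Theta$ converges, and $\E\|\Theta\|_F^4=O(\tau^{-2})$. By the diffusion approximation \cite[Section~11.2]{StV}, a product of $\tau$ such factors converges in law to $Y_1$, where $dY=(d\mathcal W)Y$ and $Y_0=\Id$. The process $\mathcal W$ is a Brownian motion in the symmetric matrices with the limiting covariance of $X_1+\adj X_2$.

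The image of $Y$ in $\GG$ is an invariant diffusion whose noise directions span the traceless symmetric matrices. These generate the Lie algebra $\mathfrak{sl}_2(\R)$. By H\"ormander's theorem \cite{Hor}, its law at time one is absolutely continuous. This is (i).

For (ii), let $\beta_j$ be the supremum of the normalized masses of geodesics. By \eqref{eq:gram}, a geodesic has the equation $\tr(SG)=0$ with $S$ symmetric and $\|S\|_F=1$. Consider a convergent sequence of such $S$. If the limit has nonzero trace, then $\PP(\tr(SG)=0)\to0$ because $G\to\Id$. Otherwise $\tr(SX)$ has a nondegenerate Gaussian limit, so its largest atom tends to zero. Hence $\beta_j\to0$.

Three independent centers lie on one geodesic with probability at most $2\beta_j$. Generate each step of the orbit by drawing three centers and choosing one of them uniformly. Lemma~\ref{lem:gap} then gives $\PP(a_k=\infty)\le(1-c_0/2)^k$ for large $j$. Also $\PP(a_k=\infty)\le\beta_j$, by conditioning on $a_{k-1}$. The sum over $k\geq1$ of the smaller bound tends to zero, which proves (ii).

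Now fix $\tau\ge\tau_0$. For $\beta>0$, let $\mu^\beta\le\mu$ be obtained by inserting a continuous cutoff that vanishes for $G_{11}\le\beta$ and equals one for $G_{11}\ge2\beta$. Then $\mu^\beta\to\mu$ as $\beta\to0$, and $\mu^\beta$ depends continuously on the law of $y$.

By Lemma~\ref{lem:hit}, each law in $\mathcal Y$ has a neighborhood and constants $\beta,\delta,K$ such that, on this neighborhood, every finitely supported measure obtained from $\mu^\beta$ by deleting mass at most $\delta$ is $K$-hitting. The blocks counted by $\mu^\beta$ have $\|u_I\|^2\ge\beta\tau/m$, while $\E\|B_I\|_F^2=\tau\|B\|_F^2/m$. For $K\ge1/\beta$, those that are not $K$-regular therefore have mass at most $1/(\beta K^2)$. Enlarging $K$ and taking a finite subcover of $\mathcal Y$ completes the proof.
\end{proof}

\begin{proof}[Proof under \textup{(HP)}]
Let $Z=[\mathbf 1,\Xi]$, and let $P\in\R^{(p+1)\times2}$ have orthonormal columns. The rows of $ZP$ are i.i.d.\ vectors of the form
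\[
y=y_0+M\chi,\qquad y_0y_0^\top+MM^\top=\Id ,
\]
where $\chi$ is a two-dimensional orthogonal projection of a row of $\Xi$. It is centered and isotropic with bounded fourth moment. By \cite[Theorem~1.1]{RV}, its density is bounded in terms of the density of the entries alone. Let $\mathcal Y$ now be the weakly compact set of all laws of this form with these bounds.

To each law in $\mathcal Y$ attach the measure $\pi(\varphi)=\E[G_{11}\varphi(\zeta(G))]$. The vector $y$ has a density either on the plane or on a line at distance one from the origin. In both cases $G$ is almost surely nonsingular, and the rational map $(y_1,\dots,y_\tau)\mapsto(G_{12},G_{22})/G_{11}$ has an image with interior points. Indeed, on the line $y=(1,t)$ it returns the first two sample moments of $t$, and the other lines arise by rotation. So the map is a submersion almost everywhere, and $\pi$ is an absolutely continuous probability measure. By \eqref{eq:gram}, $\int|\zeta|^2d\pi=1$.

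Likewise, the analytic map $(\zeta_1,\zeta_2)\mapsto R_{\zeta_2}R_{\zeta_1}$ covers all hyperbolic elements, so it is a submersion almost everywhere. Lemma~\ref{lem:spread} with $\mu_j=\pi$ and $N_j=2$ now shows that $\pi$ is spreading.

The measures $\pi$ form a compact family. By Lemma~\ref{lem:hit}, there are $K$, $\delta>0$ and finitely many $\varphi_i\in C_c^\infty(\HH)$ with $|\varphi_i|\le1$ such that a finitely supported $\nu$ is $K$-hitting whenever
\begin{equation}\label{eq:close}
\max_i|\nu(\varphi_i)-\pi(\varphi_i)|<\delta\quad\text{for some $\pi$ in the family.}
\end{equation}

The functions $\psi_i(G)=G_{11}\varphi_i(\zeta(G))$ are homogeneous of degree one and Lipschitz. For $Y\in\R^{m\times2}$ put $\Psi_i(Y)=\sum_I\psi_i(Y_I^\top Y_I)$. By the Cauchy--Schwarz inequality,
\[
|\Psi_i(Y)-\Psi_i(Y')|\le C(\|Y\|_F+\|Y'\|_F)\|Y-Y'\|_F .
\]
For fixed $P$, the number $\Psi_i(ZP/\sqrt m)$ is an average of $m/\tau$ i.i.d.\ subexponential variables with mean $\pi(\varphi_i)$. By Bernstein's inequality, it is within $\delta/4$ of that mean except with probability $2e^{-cm}$. Take a union bound over a $\delta'$-net of the matrices $P$, of size $e^{C(\delta')p}$. If $m\ge C_0p$, the singular values of $Z/\sqrt m$ also lie within $\delta'$ of $1$, except with probability $2e^{-cm}$ \cite[Theorem~5.39]{Ver}. These failures form the exceptional event.

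Outside it, the polar decomposition of $Z$ shows that every orthonormal pair $[u,w]$ in $\Ran(Z)$ is within $O(\delta')$ of $ZP/\sqrt m$ for some $P$ in the net. For small $\delta'$, some $\pi$ therefore satisfies
\[
\max_i\Big|\sum_I\|u_I\|^2\varphi_i(\zeta_I(w))-\pi(\varphi_i)\Big|\le\delta/2 .
\]
Block $I$ has probability $(1-\eta^2)\|u_I\|^2+\|B_I\|_F^2/\|A\|_F^2$. Replacing the weights $\|u_I\|^2$ by these probabilities changes the sum by at most $2\eta^2$. The blocks that are not $K$-regular have $\sum\|u_I\|^2\le1/K+1/K^2$. So $\nu_w$ satisfies \eqref{eq:close} after $K$ is enlarged.
\end{proof}

\subsection{Long steps}
We return to the algorithm. Put
\[
\xi_k=z_k-\hat z\in\Ran(A),\qquad e_k=A^\dagger A(x_k-\hat x),
\]
so that $q_k=(Ae_k+\xi_{k+1})_{I_k}$.

\begin{proposition}\label{prop:long}
Let $A$ satisfy \textup{(HU)} or \textup{(HP)}, and let $c$ be small enough. There is an integer $1\le T\le1/\gamma_x$ with the following property. Run the $x$-update from any $x_0^*$, with any fixed vectors $\xi_k\in\Ran(A)$ such that $\|\xi_k\|\le\eta\sigma_r\|e_0\|/\sqrt m$. Then
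\[
\E\sum_{k<T}\|x_{k+1}-x_k\|^2\ge T\gamma_x\|e_0\|^2 .
\]
\end{proposition}
\begin{proof}
Assume $e_0\ne0$. Take $K\ge2$ from Proposition~\ref{prop:verify}, and let $\eta_0$ be small in terms of $K$.

If $\bar\eta>\eta_0$, take $T=1$. Put $y=Ae_0+\xi_1$, so that $\|y\|\ge\sigma_r\|e_0\|/4$. By \eqref{eq:orth}, $\|x_1-x_0\|\ge\|y_I\|/\|A_I\|_F$. Under (P), the mean square of this ratio is $\|y\|^2/\|A\|_F^2$. Under (U), H\"older's inequality and the eighth moment bound give $\E\|y_I\|\ge H^{-1/6}\|y\|/\sqrt m$. The mean square is then at least
\[
\frac{(\E\|y_I\|)^2}{\E\|A_I\|_F^2}\ge\frac{\|y\|^2}{\tau H^{1/3}\|A\|_F^2}.
\]
This settles the case $\bar\eta>\eta_0$.

Now let $\bar\eta=\omega\eta\le\eta_0$ and $T=\lceil K\log(1/\bar\eta)\rceil+2$. Since $\gamma_x\le c\bar\eta$, we have $T\gamma_x\le1$ for small $c$.

\emph{Step 1: the length of one step.} On a regular block $I$, write $|q|=\|q\|/\|u_I\|$ for $q\in\R^\tau$. Regularity gives
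\begin{equation}\label{eq:reg}
|B_Iy|\le2K\eta\sigma_1\|y\|,\qquad |(\xi_k)_I|\le\sqrt K\,\eta\sigma_r\|e_0\| .
\end{equation}
Let $q\ne0$ be the block residual, and let $\phi$ be the absolute cosine of its angle with $u_I$. We claim that the step from $x$ to $x'$ satisfies
\begin{equation}\label{eq:step}
\|x'-x\|\ge\frac{|q|}{\sigma_1(\phi+2K\eta)},\qquad\text{and}\qquad
\|x'-x\|\le\frac{2\omega|q|}{\sigma_1\phi}\quad\text{if }\phi\ge4K\bar\eta .
\end{equation}
Indeed, $d=\sigma_1(u_I^\top q)v+B_I^\top q$ and $\langle d,x-x'\rangle=\|q\|^2$, which gives the lower bound. For $\lambda=0$, the upper bound follows from $\|d\|\ge\sigma_1|u_I^\top q|$. For $\lambda>0$, every entry satisfies $|d_j|\ge\sigma_1\|u_I\|\|q\|\phi/(2\omega)$. Shrinkage is monotone, so $d_j(x_j-x_j')\ge0$ for all $j$. Hence $\|x-x'\|_1\le\|q\|^2/\min_j|d_j|$, which proves \eqref{eq:step}.

\emph{Step 2: a residual that is not dominated by $u$.} Put $\alpha=\sigma_1|v^\top e_0|$ and $\rho=\|Be_0\|$, and suppose $\alpha\le10\rho$. Then $\sigma_r\|e_0\|\le\|Ae_0\|\le11\rho$. Define $w=Be_0/\rho$ and $a_k=\sigma_1v^\top e_k/\rho$. Then $a_0\in\Omega$ and
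\begin{equation}\label{eq:frozen}
Ae_k=\rho(a_ku+w)+B(x_k-x_0).
\end{equation}
Let $C_1=36K^3$ and $\ell=KC_2T\bar\eta$, where $C_2=C_2(K)\ge1$ is chosen below. For small $\eta_0$ we have $\ell\le1/(2K)$.

Suppose the first $N\le T-2$ blocks are regular and their centers form a word that steers $a_0$, with bound $K$ and tolerance $\ell/K$, through sets $O_k$. We show by induction on $k\le N$ that
\begin{equation}\label{eq:shadow}
a_k\in O_k,\qquad\|x_k-x_0\|\le C_1k\omega\rho/\sigma_1 .
\end{equation}
Assume this for some $k<N$, and write $I=I_k$. By \eqref{eq:reg} and \eqref{eq:frozen},
\begin{equation}\label{eq:err}
\big|q_k/\rho-(a_ku+w)_I\big|\le(2KC_1T+11\sqrt K)\,\bar\eta .
\end{equation}
We take $C_2$ so large that the right side is at most $\ell$. By safety, $(a_ku+w)_I$ has norm $|a_k-\zeta_I|\le2K$, and its component along $u_I$ has size $|a_k-h|\ge1/K$. Hence $|q_k|\le3K\rho$ and $\phi\ge1/(6K^2)$. By \eqref{eq:step}, the step has length at most $C_1\omega\rho/\sigma_1$. This proves the second part of \eqref{eq:shadow} for $k+1$.

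Consequently the block residual after the step satisfies \eqref{eq:err} with $a_{k+1}$ in place of $a_k$. The two residuals are orthogonal by \eqref{eq:orth}, so \eqref{eq:gram} gives
\[
|(a_k-h)(a_{k+1}-h)+s^2|\le C(K)\,T\bar\eta\,(1+|a_{k+1}|).
\]
Since $|a_k-h|\ge1/K$ and $T\bar\eta$ is small, this first bounds $|a_{k+1}|$ in terms of $K$. It then yields $|a_{k+1}-R_{\zeta_I}(a_k)|\le C_2T\bar\eta=\ell/K$ for a suitable $C_2$. Thus $a_{k+1}\in O_{k+1}$, and the induction is complete.

Suppose further that the next block is regular, that its center has $|\zeta|<2$ and $s>1/K$, and that $O_N\subset[h-\ell,h+\ell]$. Estimate \eqref{eq:err} holds for this block too. It gives $|q_N|\ge\rho/(2K)$ and $\phi\le4K\ell$. By \eqref{eq:step},
\[
\|x_{N+1}-x_N\|\ge\frac{\rho}{12K^2\sigma_1\ell}.
\]
Because $\nu_w$ is $K$-hitting, such final blocks have probability at least $1/K$. For each of them, the steering words have total weight at least $\ell^\theta/K$, summed over $N\le K\log(1/\ell)\le T-2$. By independence of the blocks,
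\begin{equation}\label{eq:gain}
\E\sum_{k<T-1}\|x_{k+1}-x_k\|^2\ge c(K)\,\ell^{\theta-2}\frac{\rho^2}{\sigma_1^2}\ge c'(K)\,\ell^{\theta-2}\frac{\|e_0\|^2}{\kappa_F}.
\end{equation}

\emph{Step 3: a residual dominated by $u$.} Suppose $\alpha>10\rho$. If $\rho=0$, let $w$ be any unit vector in $\Ran(B)$. With probability at least $1/K$, the first block is regular and has $|w_I|=|\zeta_I|<2$. On this event $q_0$ is within $\alpha/4$ of $\pm\alpha u_I$ in the norm $|\cdot|$. So $\phi\ge0.96$, and \eqref{eq:step} gives
\[
\alpha/(2\sigma_1)\le\|x_1-x_0\|\le3\omega\alpha/\sigma_1 .
\]
Note also that $\sigma_r\|e_0\|\le\sigma_r\alpha/\sigma_1+\rho\le2\eta\alpha+\rho$.

If $\rho\le60K\bar\eta\alpha$, then $\|x_1-x_0\|\ge\sigma_r\|e_0\|/(124K\bar\eta\sigma_1)$. This step alone gives a bound of the form \eqref{eq:gain}, because $\ell^{\theta-2}\le\bar\eta^{-2}$.

Otherwise $\sigma_r\|e_0\|\le2\rho$, and both $\|B(x_1-x_0)\|$ and $|B_I(x_1-x_0)|$ are at most $\rho/10$. The new block residual is then within $3\rho$ of $\sigma_1(v^\top e_1)u_I$. It is orthogonal to $q_0$, so $\sigma_1|v^\top e_1|\le3\rho/\phi\le4\rho$. With $\rho_1=\|Be_1\|\ge0.9\rho$, we have $\sigma_1|v^\top e_1|\le10\rho_1$ and $\sigma_r\|e_0\|\le11\rho_1$. Step~2 used only these two inequalities, so it applies from time $1$.

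In every case the expected sum over $k<T$ is at least $c''(K)(T\bar\eta)^{\theta-2}\|e_0\|^2/\kappa_F$. Since $T=O(\log(1/\bar\eta))$ and $\theta=1+\varepsilon/2$, this is at least $T\gamma_x\|e_0\|^2$ for small $c$.
\end{proof}

\subsection{The auxiliary and primary iterates}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the auxiliary sequence. The errors $\xi_k$ evolve by the row iteration for $A^\top$ with $\lambda=0$. Each step is an orthogonal projection, so $\|\xi_{k+1}\|^2=\|\xi_k\|^2-\|z_{k+1}-z_k\|^2$. The matrix $A^\top$ has the same $\eta$ and $\kappa_F$ as $A$. Proposition~\ref{prop:long} therefore gives $T'\le1/\gamma_z$ with
\[
\E\|\xi_{k+T'}\|^2\le(1-T'\gamma_z)\,\E\|\xi_k\|^2 .
\]
Since $\xi_0=\hat y$, this proves \eqref{eq:zrate}.

For the primary sequence, put $D_k=D_f^{x_k^*}(x_k,\hat x)$, $\Delta_k=\|x_{k+1}-x_k\|$ and $\epsilon_k=\|\xi_k\|/\sigma_r$. The three-point identity is
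\[
D_{k+1}=D_k-D_f^{x_k^*}(x_k,x_{k+1})+\langle x_{k+1}^*-x_k^*,\,x_{k+1}-\hat x\rangle .
\]
By \eqref{eq:orth}, the last term equals $-\langle x_{k+1}^*-x_k^*,A^\dagger\xi_{k+1}\rangle$. Moreover $\|x_{k+1}^*-x_k^*\|\le\Delta_k+2\lambda\sqrt n$. Hence
\begin{equation}\label{eq:descent}
D_{k+1}\le D_k-\tfrac14\Delta_k^2+\epsilon_k^2+2\lambda\sqrt n\,\epsilon_k .
\end{equation}

Condition on all column blocks and on the row blocks before time $k$. If $\epsilon_k\le\eta\|e_k\|/\sqrt m$, then Proposition~\ref{prop:long} applies from time $k$, because $\|\xi_j\|$ is nonincreasing. Otherwise $\|e_k\|^2\le m\kappa_F\epsilon_k^2$. In both cases the conditional expectation of $\sum_{k\le j<k+T}\Delta_j^2$ is at least $T\gamma_x(\|e_k\|^2-m\kappa_F\epsilon_k^2)$.

Let $\beta=\gamma_x/(4\Gamma)$, so that $\beta\le\gamma_z/2$ and $\beta T\le1$. Summing \eqref{eq:descent}, and using Lemma~\ref{lem:eb} and \eqref{eq:zrate}, gives
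\[
\E D_{k+T}\le(1-\beta T)\,\E D_k+CTQe^{-\beta k}.
\]
Thus $e^{\beta k}\E D_k\le D_0+CkQ$ when $T$ divides $k$. Inequality \eqref{eq:descent} extends this to all $k$, up to an absolute factor. Since $D_0=f(\hat x)$ and $\|x_k-\hat x\|^2\le2D_k$, we obtain \eqref{eq:xrate}. For the row iteration all $\epsilon_k$ vanish.
\end{proof}

\section{Sharpness and Structured Examples}\label{sec:sharp}
In this section $\lambda=0$, and we consider the row iteration on consistent systems, so that $e_k=x_k-\hat x$. By transposition, the statements also apply to the auxiliary iterates.

\subsection{Constant relaxation}
Constant relaxation means $t_k=\alpha/\|A_{I_k}\|_F^2$ under (P), and $t_k=\alpha$ under (U). The following first-moment argument is standard; compare \cite{DSS}.

\begin{proposition}\label{prop:const}
Let $\eta\le1/2$. For every $\tau$ and $\alpha$ there is a solution $\hat x\neq0$ for which constant relaxation satisfies $\E\|e_k\|^2\ge(1-3/\kappa_F)^{2k}\|e_0\|^2$ for all $k$.
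\end{proposition}
\begin{proof}
We have $\E e_k=(\Id-\alpha'A^\top A)^ke_0$ for a scalar $\alpha'$. One of $|1-\alpha'\sigma_1^2|$ and $|1-\alpha'\sigma_r^2|$ is at least $1-2\sigma_r^2/\sigma_1^2\ge1-3/\kappa_F$. Let $\hat x$ be the corresponding right singular vector.
\end{proof}

\begin{remark}
For any sampling law and any step $t(I)\ge0$ that depends only on the block, the mean update matrix is $A^\top MA$ with $M$ diagonal and nonnegative. Testing it on the extreme singular vectors shows that its condition number on $\Ran(A^\top)$ is at least $\min_iu_i^2\cdot\sigma_1^2/\sigma_r^2$. If $u$ has no zero entry, all such rules, and also the bound of \cite{ZHSX}, therefore scale at best like $\sigma_1^2$.
\end{remark}

\subsection{Lower bounds for the adaptive rule}
The quantity $\kad$ cannot be lowered by more than a logarithm, for any spectrum.

\begin{proposition}\label{prop:tall}
Let $A=UDV^\top$ with $r\ge3$. Here $D=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $V$ are fixed, $V$ has orthonormal columns, and $U\in\R^{m\times r}$ is Haar distributed. Use rule \textup{(P)}, and let $\hat x$ be the last column of $V$. If
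\[
k\le\frac{\kad}{8\tau(4+\log\kad)},
\]
then $\liminf_{m\to\infty}\PP(\|e_k\|>\frac12\|e_0\|)\ge\frac12$, where the probability is over $U$ and the blocks.
\end{proposition}
\begin{proof}
By the law of large numbers, the first $k$ sampled blocks of $\sqrt m\,U$ converge in law to independent $\tau\times r$ matrices $Z$. Each has density $\|ZD\|_F^2/(\tau\|D\|_F^2)$ relative to the standard Gaussian law. The iterates are almost surely continuous in these matrices, so it suffices to argue in the limit. We use the coordinates given by $V$.

For the current error $e$, put $y=De/\|De\|$ and $\chi=Z^\top Zy/\|Zy\|$. The step projects $e$ onto $(D\chi)^\perp$. The squared step lengths sum to at most $\|e_0\|^2=1$. By the Cauchy--Schwarz inequality, the total change $\Delta$ of the last coordinate satisfies
\[
\Delta^2\le\sigma_r^2\sum_{\text{steps}}\chi_r^2/\|D\chi\|^2 .
\]

Let $\E_0$ denote expectation over a standard Gaussian $Z$. Under this law, $\chi$ is $\|Zy\|y$ plus an independent standard Gaussian vector in $y^\perp$. Up to sign, it thus has density proportional to $|y^\top\chi|^{\tau-1}$ relative to $N(0,\Id)$. Multiplying $N(0,\Id)$ by $e^{-t\|D\chi\|^2}$ gives a multiple of a Gaussian law with smaller covariance. H\"older's inequality therefore yields
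\[
\E_0\big[\chi_r^2e^{-t\|D\chi\|^2}\big]\le\tau\prod_j(1+2t\sigma_j^2)^{-1/2}\qquad(t\ge0).
\]
Put $S=\|A\|_F\|B\|_F$. The second and third elementary symmetric functions of the $\sigma_j^2$ are at least $S^2/2$ and $S^2\sigma_r^2/6$. So $\prod_j(1+2t\sigma_j^2)\ge\max\{1,t^2S^2,t^3S^2\sigma_r^2\}$. Integrating over $t$ gives
\[
\E_0\big[\chi_r^2/\|D\chi\|^2\big]\le\tau(3+\log\kad)/S .
\]

To account for the density of $Z$, note that $\E_0[\|ZD\|_F^2\mid\chi]\le\|D\chi\|^2+(\tau-1)\|D\|_F^2$ and $\E_0\chi_r^2\le\tau$. The density thus adds at most $1/\|D\|_F^2\le1/S$ to the last bound. Hence $\E\Delta^2\le k\tau(4+\log\kad)/\kad\le1/8$, and $|\Delta|<1/2$ with probability at least $1/2$.
\end{proof}

Next we show that $H(\mathcal L)<\infty$ is necessary for the gain to hold for all matrices with range in $\mathcal L$.

\begin{proposition}\label{prop:disjoint}
Let $H(\mathcal L)=\infty$. There are matrices with $\Ran(A)\subset\mathcal L$ and arbitrarily small $\eta$, and solutions $\hat x\neq0$, such that $\|e_k\|\ge(1-2/\kappa_F)^k\|e_0\|$ for every sequence of blocks.
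\end{proposition}
\begin{proof}
Take unit vectors $y_1,y_2\in\mathcal L$ with disjoint supports, and unit vectors $p_1,p_2\in\R^2$ at a small angle $\vartheta$. For $A=y_1p_1^\top+y_2p_2^\top$ we have $\eta^2=1/\kappa_F=(1-\cos\vartheta)/2$. Each row is a multiple of $p_1$ or of $p_2$. If the error lies on one of the lines $p_1^\perp$, $p_2^\perp$, a step either leaves it unchanged or projects it onto the other line. That multiplies its norm by $\cos\vartheta$. Take $\hat x\perp p_1$.
\end{proof}

\subsection{An exponential speed-up}
Call a partition \emph{balanced} if $u_I\ne0$ and $B_I^\top u_I=0$ for every block. Then $v$ is a right singular vector of every block.

\begin{theorem}\label{thm:log}
Fix $u,v,B$ and a balanced partition. Assume that no nonzero $y\in\Ran(B^\top)$ makes the numbers $\|B_Iy\|/\|u_I\|$ all equal. There are $c,C>0$, independent of $\sigma_1$, such that for $\sigma_1\ge C$ the adaptive row iteration with rule \textup{(P)} satisfies
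\[
\E\|e_k\|^2\le C\exp\Big(-\frac{ck}{\log^2\sigma_1}\Big)\|e_0\|^2 .
\]
\end{theorem}
For example, the hypotheses hold for $n$ pairs of complementary rows $Mv\pm p_i$, with generic $p_i\perp v$ and $M$ large.

\begin{proof}
Rescale $A$ by a fixed factor so that all $N_I=B_I^\top B_I/\|u_I\|^2$ have norm at most one, and put $L=\sigma_1^2$. Then $A_I^\top A_I=\|u_I\|^2(Lvv^\top+N_I)$. Each block has probability bounded below.

Up to a scalar factor, write the error as $e=\pm av/\sigma_1+y$ with $a\in[0,\infty]$ and a unit vector $y\in\Ran(B^\top)$. Define
\[
s_I^2=y^\top N_Iy,\qquad s_*=\min_Is_I,\qquad\delta=(a^2+a^{-2})/L,\qquad\pi=\min\{1,\delta/s_*^4\}.
\]
By compactness, $\max_Is_I\ge s_*+c$. A step replaces $e$ by $e-t(Lvv^\top+N_I)e$, where
\[
t=\frac{a^2+s_I^2}{La^2+\|N_Iy\|^2}\le2\delta .
\]
The relative decrease of $\|e\|^2$ is $t(a^2+s_I^2)/(1+a^2/L)$. For a block that maximizes $s_I$, this is at least $c\min\{1,\delta\}$. Since $\|N_Iy\|\le s_I\le1$, for small $\delta$ the updated quantities satisfy
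\begin{equation}\label{eq:bal}
a^+=\frac{s_I^2}{a}\big(1+O(\delta)\big),\qquad\|y^+-y\|=O(\delta).
\end{equation}

\emph{Claim 1: the expected relative decrease over three steps is at least $c\pi$.} We may assume that $\delta$ is small, since otherwise one maximizing block suffices. If $a\ge1$, a minimizing block gives $\delta^+\ge c\pi$ by \eqref{eq:bal}. If $a<1$, a maximizing block gives $a^+\asymp1/a$, $\delta^+\asymp\delta$ and $s_*^+\le s_*+C\delta$. A minimizing block then gives $\delta^{++}\ge c\delta/(s_*+\delta)^4\ge c\pi$. In both cases one more maximizing block proves the claim.

\emph{Claim 2: with $\Lambda=10\log L$ and $V=\min\{\log^2a,\Lambda^2\}$, two steps give}
\[
\E V^{++}\ge V+c-C\Lambda^2\pi .
\]
This is trivial unless $\pi$ is small. If $\pi$ is small, then $a^{\pm1}\le L^{1/2}$, $s_*\ge L^{-1/4}$ and $\delta^+\le C\pi$. Applying \eqref{eq:bal} twice, with independent blocks $I$ and $I'$, gives
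\[
\log a^{++}=\log a+\log s_{I'}^2-\log s_I^2+O(\pi).
\]
Here $s_I$ and $s_{I'}$ are both evaluated at the original $y$. The difference of the two logarithms has mean zero and variance bounded below, and the cap $\Lambda^2$ is not reached. Squaring proves the claim.

Let $N=\lceil C'\Lambda^2\rceil$. Let $j_*$ be the first $j$ with $\|e_{2j}\|^2<\frac12\|e_0\|^2$, capped at $N$. Summing Claim~2 up to this stopping time gives
\[
\Lambda^2\ge c\,\E j_*-C\Lambda^2\,\E\sum_{j<j_*}\pi_{2j}.
\]
For large $C'$, either $\PP(j_*<N)\ge1/2$ or $\E\sum_{j<j_*}\pi_{2j}\ge1$. In the second case we apply Claim~1, noting that each step lies in at most two of the three-step windows. In both cases $\E\|e_{2N+1}\|^2\le(1-c)\|e_0\|^2$. Iterating this inequality proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}
Residual-based relaxation changes the asymptotic complexity of averaging block Kaczmarz methods. As the leading singular value grows, constant relaxation costs order $\sigma_1^2$ iterations per digit. The adaptive rule costs $O(\sigma_1^{1+\varepsilon})$ under the hypotheses of Theorem~\ref{thm:main}, and $O(\log^2\sigma_1)$ for nondegenerate balanced partitions. It may gain nothing when the complement property fails.

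Three questions remain open. Our constants come from compactness arguments, and explicit values would be needed to predict the gain at a given problem size. For inconsistent systems, the hypotheses on both $A$ and $A^\top$ force rank deficiency, so the column iteration at full column rank is not covered. Finally, for $\lambda>0$ we used the exact Bregman step, and we do not know whether the shorter explicit step of \cite{DXYY} has the same rate.

\end{document}
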